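\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\def\hole{\bullet}
\def\nd{\mathtt{nd}}
\def\eq{\mathrm{eq}}
\def\Sim{\mathrm{Sim}}
\newcommand\comb[1]{\langle #1\rangle}

\begin{document}

\title{Learning cover context-free grammars\\ from a teacher with bounded recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning of a context-free grammar from structural queries when there is a limit on how often a construction may be nested inside itself. The learner needs the grammar up to nesting depth $\ell$, and the teacher rejects everything nested deeper than $k$. How large must $k$ be for learning to take time polynomial in the sizes of the grammar, its deterministic tree automaton and the counterexamples?

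If the constructions are marked by terminals, the threshold is exactly $k=2\ell$. If the limit counts repetitions of the hidden nonterminals of a possibly ambiguous grammar with $N$ nonterminals and productions of bounded length, then for fixed $\ell$ the threshold lies between $N\ell-O(\sqrt N)$ and $N\ell$. For fixed $\ell$, below either threshold, targets of size $s$ require $2^{s^{\Omega(1)}}$ queries or hypothesis grammars of that size. These lower bounds are unconditional. If pseudorandom functions can be computed by polynomial-size formulas, polynomial-time learning is also impossible with any other kind of hypothesis.
\end{abstract}

\section{Introduction}

Angluin showed that finite automata can be learned in polynomial time from membership and equivalence queries \cite{Ang}. For context-free grammars (CFGs) there is a cryptographic obstacle \cite{AK}. Sakakibara avoided it by letting the queries refer to structural descriptions, that is, to derivation trees with their nonterminals erased \cite{Sak}. Both algorithms rely on a teacher who judges every input correctly, however deeply it is nested.

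Marin and Istrate \cite{MI} pointed out that this is often unrealistic. People understand only a few levels of recursion, and \LaTeX{} refuses deeply nested lists. Following Ipate's work on words \cite{Ipate}, they bounded the depth of the whole tree, and showed how to learn a minimal automaton that is correct up to this depth.

Their two examples, however, restrict a different quantity: the number of times that a construction occurs inside another of the same kind. A list may have any number of items, and different kinds of construction may be counted separately. This changes the problem in two ways. An automaton that keeps all the counts can be exponentially large in the number of kinds. Moreover, if the kinds are the nonterminals of the unknown grammar, the learner cannot see which of its queries exceed the limit.

Teachers who leave some queries unanswered have been studied in general \cite{LN,Moeller,SPJ}. In that generality the problem includes learning from examples alone, which is cryptographically hard \cite{KV}. Bounds on embedding are also used in statistical grammar induction \cite{Jin}. We know of no earlier work that determines how much recursion a teacher must tolerate.

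In this paper we use two limits: $\ell$ for the trees of interest, and $k\geq\ell$ for the teacher. We prove the following results.
\begin{enumerate}
\item Suppose that the constructions can be recognised from their terminals, as in \LaTeX. For $k\geq2\ell$, one algorithm learns in time polynomial in the sizes of a deterministic tree automaton for the target and of the counterexamples. It needs to know neither the limits nor which constructions are counted (Theorem~\ref{marked-up}). For $k<2\ell$, targets of size $s$ cost $2^{\Omega((s/\ell)^{1/3})}$, measured in queries or in hypothesis size (Theorem~\ref{marked-low}).
\item Suppose that the limit counts repetitions of nonterminals, that there are $N$ of them, and that $\ell$ and the length of productions are fixed. For $k\geq N\ell$ the problem reduces to a bound on tree depth (Corollary~\ref{rec-up}). For arbitrary grammars almost nothing better is possible: every $k\leq N\ell-O(\sqrt N)$ has cost $2^{N^{\Omega(1)}}$, even for regular grammars whose deterministic automata have size $O(N)$ (Theorem~\ref{rec-low}).
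\item The hard grammars in the second result are ambiguous, but removing ambiguity does not restore the first result. If the constructions of an invertible grammar of size $s$ are not marked, the cost is $s^{\Omega(\ell)}$ for $2\ell\leq k\leq s^{1-\varepsilon}$ and $\ell$ up to a small multiple of $\log s/\log\log s$ (Theorem~\ref{hidden-low}).
\end{enumerate}

The algorithm is built from known parts. As in Clark's learner for congruential languages \cite{Clark}, its nonterminals are classes of pieces of positive counterexamples, and it splits a class by examining the parse of a negative counterexample. Drewes and H\"ogberg \cite{DH} use a similar bottom-up analysis for tree automata. What we add is control over the nesting depth of the queries.

The lower bounds use the repeated inputs of Pitt and Warmuth \cite{PW}, and follow Angluin and Kharitonov \cite{AK} in letting nondeterminism detect inconsistent inputs. They also use crossing sequences \cite{Hennie}, random parity tests for equality, and an adversary that answers according to a function outside the target class \cite{HPRW}. The additional difficulty here is that the full target must have a small \emph{deterministic} automaton, so that it would be easy to learn without the limit.

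Section~\ref{prelim} fixes the notation and Section~\ref{protocol} describes the learning problem. The algorithm is given in Section~\ref{algo} and analysed in Section~\ref{analysis}. Section~\ref{lower} contains the lower bounds. The longer proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection*{Trees, contexts, and patterns}

A \emph{tree} over a finite alphabet $\Sigma$ is either a terminal $a\in\Sigma$ or a term $\sigma(t_1,\ldots,t_d)$, where $d\geq1$ and the $t_i$ are trees. Trees of the second kind are \emph{compound}. The size of a tree is its number of nodes, and its depth is the largest number of internal nodes on a path from the root. We write $vi$ for the $i$-th child of a node $v$, $t|_v$ for the subtree at $v$, and $t[u]_v$ for the result of replacing this subtree by $u$. A \emph{context} $C$ is a tree with exactly one leaf $\hole$, and $C[t]$ is obtained by putting $t$ in place of this leaf.

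The \emph{pattern} of an internal node is the sequence of its children, with each compound child replaced by $*$. The pattern of a production is its right-hand side, with each nonterminal replaced by $*$.

\subsection*{Structural descriptions and nesting depth}

Grammars are $\epsilon$-free CFGs, and may have several start symbols. The size of a grammar is the total length of its productions. The \emph{structural description} of a derivation tree is obtained by replacing every nonterminal with $\sigma$. We write $K(G)$ for the set of structural descriptions of the derivation trees of $G$ issued from start symbols, and say that $G$ generates these trees.

A grammar is \emph{invertible} if distinct productions have distinct right-hand sides. This is the same as a deterministic bottom-up tree automaton with a partial transition function. Every set $K(G)$ is generated by an invertible grammar. In an invertible grammar $A$, a compound tree describes at most one derivation tree, issued from any nonterminal. If it describes one, that nonterminal is its \emph{state}. When $p$ and $p'$ have the same state, $C[p]\in K(A)$ if and only if $C[p']\in K(A)$.

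\begin{definition}[nesting depth]
A \emph{categorised grammar} is a grammar $G$ with a partial map from its productions to a set of \emph{categories}. The \emph{nesting depth} of a derivation tree is the largest number of nodes on a path from the root whose productions have one and the same category. We write $K_k(G)$ for the set of trees in $K(G)$ that have a derivation of nesting depth at most $k$.
\end{definition}

Two cases are of particular interest.
\begin{itemize}
\item The categories are \emph{marked} if they are given by a partial map $\kappa$ on patterns. The nesting depth $\nd(t)$ is then defined for every tree $t$, and $K_k(G)=\{t\in K(G)\mid\nd(t)\leq k\}$. If $\kappa$ is total and constant, $\nd(t)$ is the depth of $t$, which is the case treated in \cite{MI}.
\item If the category of each production is its left-hand side, the nesting depth is called \emph{recursion depth}.
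\end{itemize}

\begin{example}
Take the productions $L\to(\,I\,)$, $L\to[\,I\,]$, $I\to I\,L$, $I\to I\,a$ and $I\to a$, with start symbol $L$. Give the first two their own categories, and give the others none. These categories are marked. In a tree of $K_1(G)$, a list may contain lists of the other kind, but never one of its own kind. The set $K_1(G)$ is infinite.
\end{example}

\subsection*{Word automata}

The \emph{comb} of a nonempty word is defined by $\comb a=\sigma(a)$ and $\comb{wa}=\sigma(\comb w,a)$. Consider a finite word automaton whose initial state $q_0$ has no incoming transition and is not final. We regard it as a left-linear grammar. The nonterminals are the states other than $q_0$, and the start symbols are the final states. A transition from $q$ to $q'$ on $a$ becomes $q'\to q\,a$, or $q'\to a$ if $q=q_0$.

This grammar generates the combs of the accepted words, and it is invertible if the automaton is deterministic. The recursion depth of a run is the largest number of times that it enters one state. Our hard grammars all have this form. Prefixing every right-hand side with a fixed terminal would turn their nesting into centre embedding, without affecting the proofs.

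\section{Learning cover context-free grammars}\label{protocol}

The teacher knows a categorised grammar $G_U$, and $1\leq\ell\leq k$ are integers. In the marked case, a tree $t$ is \emph{relevant} if $\nd(t)\leq\ell$. In the other cases an ungrammatical tree has no nesting depth, and we call every tree relevant.

\begin{definition}[cover]
A grammar $G'$ is an \emph{$\ell$-cover} of $G_U$ if it generates every tree of $K_\ell(G_U)$, and generates no relevant tree outside $K(G_U)$.
\end{definition}

For tree depth this is the cover grammar of \cite{MI}. Our lower bounds do not depend on calling every tree relevant. The negative counterexamples that they use differ from members of $K_\ell(G_U)$ only in the labels of their leaves.

The learner must find an $\ell$-cover by means of two kinds of queries.
\begin{enumerate}
\item A \emph{structural membership query} asks whether a tree belongs to $K_k(G_U)$.
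\item A \emph{structural equivalence query} asks whether a grammar $G'$ is an $\ell$-cover of $G_U$. If it is not, the teacher returns a tree that violates the definition.
\end{enumerate}

When the teacher has no limit, Sakakibara's algorithm solves the problem in polynomial time for productions of bounded length. Its parameters are the size of a smallest invertible grammar for $K(G_U)$ and the size of the largest counterexample. We ask for which $k$ such a bound survives. For the lower bounds we disregard running time and use the following measure.

\begin{definition}[cost]
The \emph{cost} of a family of categorised grammars, for limits $\ell$ and $k$, is the least integer $X$ for which the following learner exists. It may be randomised and computationally unbounded. For every target in the family and every teacher, with probability at least $2/3$, it outputs an $\ell$-cover after at most $X$ queries and proposes only grammars with at most $X$ nonterminals. The output counts as an equivalence query.
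\end{definition}

To cover hypotheses other than grammars, we also consider \emph{predictors}. A predictor knows $\ell$, $k$ and bounds on the sizes involved. It may ask membership queries, and may draw labelled examples from an unknown distribution supported on $K_\ell(G_U)$ and the relevant trees outside $K(G_U)$. It then receives a fresh example. With no further queries, it must give the label of this example with overall probability at least $2/3$.

\section{Learning from splices}\label{algo}

The algorithms of \cite{Sak,MI} build new rows out of old rows and new contexts out of old contexts. One path in a query can therefore collect pieces from many sources, and their nesting depths add up. We avoid this by giving up closedness, consistency and determinism.

In this section and the next, $T$ is a function from trees to $\{0,1\}$ that the learner can query, and $D$ is a set of compound trees. Every counterexample is a member of $D$ on which the proposed grammar disagrees with $T$.

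\subsection{Splices}

\begin{definition}[splice]
A \emph{splice} of $D$ is a tree obtained from a member of $D$ as follows: choose a set of internal nodes, none an ancestor of another, and replace the subtree at each of them by a compound subtree of a member of $D$.
\end{definition}

The set of nodes may be empty or may consist of the root. Thus the members of $D$ and their compound subtrees are splices. A splice may use many members of $D$, but each of its paths uses at most two.

\begin{lemma}\label{splice}
If the categories are marked and $\nd(t)\leq\ell$ for all $t\in D$, then $\nd(u)\leq2\ell$ for every splice $u$ of $D$.
\end{lemma}
\begin{proof}
Compound subtrees are replaced by compound subtrees, so the remaining nodes keep their patterns. A path in $u$ consists of part of a path in the original tree, followed by at most one path in an inserted subtree. Each category occurs at most $\ell$ times in each of these two parts.
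\end{proof}

\subsection{The observation table}

The learner keeps a finite set $S$ of compound trees, closed under taking compound subtrees, and a finite set $E$ of contexts with $\hole\in E$. The table holds $T(C[p])$ for all $C\in E$ and $p\in S$. We write $p\sim p'$ if $p$ and $p'$ have equal rows, and $[p]$ for the class of $p$. For a terminal $a$ we put $[a]=a$.

\begin{definition}
The grammar $G(S,E)$ has the classes $[p]$, $p\in S$, as its nonterminals. Its start symbols are the classes $[p]$ with $T(p)=1$. For every $p=\sigma(p_1,\ldots,p_d)\in S$ it has the production
$$[p]\to[p_1]\cdots[p_d],$$
and $p$ is called a \emph{witness} of this production.
\end{definition}

The start symbols are well defined because $\hole\in E$. The grammar need not be invertible.

\subsection*{The $LS$ algorithm}

A positive counterexample contributes its subtrees to $S$. A negative counterexample is changed, one subtree at a time, into a tree on which $T$ is $1$. We call this process the \emph{sweep}. The context in which the answer changes is added to $E$.

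\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
$S:=\emptyset$; $E:=\{\hole\}$\\
{\bf while} the equivalence query for $G(S,E)$ returns a tree $t$ {\bf do}\\
\>{\bf if} $T(t)=1$ {\bf then} add all compound subtrees of $t$ to $S$\\
\>{\bf else}\\
\>\>find a derivation of $t$ in $G(S,E)$\\
\>\>for each internal node $v$, choose a witness $p_v$ of its production\\
\>\>$u:=t$\\
\>\>{\bf for} each internal node $v$ of $t$, children before parents, {\bf do}\\
\>\>\>{\bf for} each $i$ such that $vi$ is an internal node of $t$ {\bf do}\\
\>\>\>\>$C:=u[\hole]_{vi}$; $u:=C[p_v|_i]$\\
\>\>\>\>{\bf if} $T(u)=1$ {\bf then} add $C$ to $E$ and leave both {\bf for} loops\\
\>complete the table by membership queries\\
output $G(S,E)$
\end{tabbing}

\section{Algorithm analysis}\label{analysis}

Throughout the analysis, $A$ is an invertible grammar with $n\geq1$ nonterminals and $r$ productions such that
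\begin{equation}\label{agree}
T(u)=1\iff u\in K(A)\qquad\text{for every splice $u$ of $D$.}
\end{equation}
Nothing is assumed about the other values of $T$.

\begin{lemma}\label{invariant}
Every membership query of $LS$ is a splice of $D$. Every member of $S$ has a state in $A$, and members with the same state have equal rows.
\end{lemma}

\subsection{Positive counterexamples}

Each positive counterexample reveals a new production of $A$.

\begin{lemma}\label{positive}
$LS$ receives at most $r$ counterexamples $t$ with $T(t)=1$.
\end{lemma}

\subsection{Negative counterexamples}

\begin{lemma}\label{negative}
Every sweep adds a context that splits a class of $\sim$. Hence $LS$ receives at most $n-1$ counterexamples $t$ with $T(t)=0$.
\end{lemma}

\subsection{Query and time complexity}

Let $m$ be the size of the largest counterexample.

\begin{theorem}\label{general}
Under condition \eqref{agree}, $LS$ stops after at most $n+r$ equivalence queries and $O(nrm)$ membership queries, in time polynomial in $n$, $r$ and $m$. Each grammar that it proposes has at most $n$ nonterminals and $r$ productions.
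\end{theorem}
\begin{proof}
Lemmas~\ref{positive} and~\ref{negative} bound the number of equivalence queries, and give $|S|\leq rm$ and $|E|\leq n$. A sweep asks fewer than $m$ queries, and all queries have size $O(m^2)$. A derivation of $t$ is found by computing, from the leaves upwards, the set of possible nonterminals at each node. By Lemma~\ref{invariant}, the state of $p\in S$ determines $[p]$. So the production of $A$ at the root of $p$ determines the production witnessed by $p$.
\end{proof}

\begin{theorem}\label{marked-up}
Suppose that the categories of $G_U$ are marked and $k\geq2\ell$. Let $A$ be any invertible grammar, with $n\geq1$ nonterminals and $r$ productions, that agrees with $G_U$ on the trees of nesting depth at most $2\ell$. Then $LS$ finds an $\ell$-cover of $G_U$ within the bounds of Theorem~\ref{general}.
\end{theorem}
\begin{proof}
Let $D$ be the set of compound trees $t$ with $\nd(t)\leq\ell$, and let $T$ be the characteristic function of $K_k(G_U)$. Every counterexample lies in $D$, and the hypothesis disagrees with $T$ on it. Condition \eqref{agree} follows from Lemma~\ref{splice}.
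\end{proof}

These bounds involve neither the number of categories nor the length of the productions. The algorithm does not use $\kappa$, $\ell$ or $k$, and it would work equally well if the answers above depth $2\ell$ were arbitrary.

For recursion depth we have only the following bound. It amounts to learning up to a fixed tree depth, as in \cite{MI}.

\begin{corollary}\label{rec-up}
Suppose that nesting is measured by recursion depth, and that $G_U$ has at most $N$ nonterminals and productions of length at most a constant $d$. Let $A$ be an invertible grammar with $K(A)=K(G_U)$. If $k\geq N\ell$, a learner who knows $N\ell$ can find an $\ell$-cover in time polynomial in $N\ell$, $m$ and the size of $A$.
\end{corollary}
\begin{proof}
Let $T$ be the characteristic function of the trees in $K(G_U)$ of depth at most $N\ell$. All derivations of such trees have recursion depth at most $k$, so the learner can evaluate $T$. Every tree of $K_\ell(G_U)$ has depth at most $N\ell$, so the hypothesis disagrees with $T$ on every counterexample. Pairing the useful nonterminals of $A$ with depths gives an invertible grammar for $T$, at most $(N\ell)^d$ times as large as $A$. Apply Theorem~\ref{general} with $D$ the set of all compound trees.
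\end{proof}

\section{Lower bounds}\label{lower}

\subsection{Programs and disguises}

A \emph{program} with $\lambda$ variables and $R\geq2$ passes is a complete deterministic layered automaton $B$ that reads exactly $M=R\lambda$ bits and has at most five states in each layer. We write $B(z)\in\{0,1\}$ for its answer on a \emph{block} $z\in\{0,1\}^M$. A block is \emph{uniform} if it is the $R$-fold repetition $x^R$ of some $x\in\{0,1\}^\lambda$. The program computes the function $f_B(x)=B(x^R)$.

We describe non-uniform blocks in two ways. The \emph{syndrome}
$$\partial z=(z_i\oplus z_{i+\lambda})_{1\leq i\leq M-\lambda}$$
is linear in $z$ over $\mathbb F_2$, and vanishes exactly on the uniform blocks. A \emph{defect} is a pair $(i,\beta)$ with $1\leq i\leq M-\lambda$ and $\beta\in\{0,1\}$. Its two \emph{literals} are ``$z_i=\beta$'' and ``$z_{i+\lambda}=1-\beta$''. It is \emph{present} in $z$ if both are true. In a uniform block, every defect has exactly one true literal. In any other block, some defect is present.

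A learner who can evaluate $B$ on all blocks can learn it by Angluin's algorithm. We embed $B$ in a grammar in such a way that the teacher reveals only its values on uniform blocks.

\begin{definition}[disguise]
Fix $\lambda,R,\ell,k$. A \emph{disguise} with $J\geq1$ blocks and error $\eta$ consists of:
\begin{itemize}
\item an encoding $e(z)=e_1(z_1)\cdots e_{MJ}(z_{MJ})$ of $\{0,1\}^{MJ}$, where each $e_i(\beta)$ is a nonempty word;
\item a deterministic \emph{simulator} $\Sim^f(t)$, which makes at most $J$ calls to a function $f:\{0,1\}^\lambda\to\{0,1\}$;
\item for each program $B$, a random categorised grammar $G$.
\end{itemize}
The encoding and the simulator do not depend on $B$. With $t_x=\comb{e(x^{RJ})}$, the following must hold for every $B$.
\begin{enumerate}
\item[(D1)] If $f_B(x)=1$, then always $t_x\in K_\ell(G)$. If $f_B(x)=0$, then $t_x$ is always relevant and outside $K(G)$.
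\item[(D2)] For every tree $t$, the value $\Sim^{f_B}(t)$ tells correctly whether $t\in K_k(G)$, except with probability at most $\eta$.
\end{enumerate}
The \emph{family} of the disguise consists of all grammars that can arise in this way.
\end{definition}

\begin{lemma}\label{transfer}
If $\lambda$ is even, the family of a disguise has cost at least
$$\min\left\{2^{\lambda/(4RJ)},\ \frac{2}{3(\eta+J2^{-R})}\right\}.$$
\end{lemma}

For predictors we use a standard assumption.
\begin{quote}
(P)\quad There is a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$, each computed by a Boolean formula of size polynomial in $\lambda$, that no polynomial-size oracle circuit distinguishes from a random function with non-negligible advantage.
\end{quote}
Naor and Reingold \cite{NR} derive (P) from the hardness of factoring Blum integers, and also from the decisional Diffie--Hellman assumption. Both are understood here against polynomial-size circuits.

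\begin{lemma}\label{crypto}
Assume (P). There is a polynomial $R(\lambda)$ with the following property. Suppose that for each large $\lambda$ we are given a disguise with $R(\lambda)$ passes, whose encoding and simulator are computable by polynomial-size circuits. Then no predictor for these families runs in time polynomial in $\lambda$ and asks at most $Q$ membership queries, where $\eta Q\leq1/10$.
\end{lemma}

\subsection{Marked categories}

The constant $2\ell$ in Theorem~\ref{marked-up} cannot be lowered by one.

\begin{theorem}\label{marked-low}
Let $\ell\leq k<2\ell$, and let $s/\ell$ be sufficiently large. There is a family of marked, invertible, left-linear grammars of size at most $s$, all with the same map $\kappa$, whose cost is $2^{\Omega((s/\ell)^{1/3})}$. Under (P), for fixed $\ell\leq k<2\ell$, marked invertible grammars have no polynomial-time predictor.
\end{theorem}
\begin{proof}
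Take $J=1$. The alphabet consists of $0$, $1$ and the defects. The word $e_i(\beta)$ is $\beta$ followed by $\ell$ copies of each of the at most two defects that have the literal ``$z_i=\beta$''. For each defect $\gamma$, the pattern $(*,\gamma)$ has category $\gamma$. Let $G$ be the deterministic automaton for $\{e(z)\mid B(z)=1\}$ obtained by replacing each transition of $B$ with a path. Its size is $O(\ell M)$.

The tree $\comb{e(z)}$ has nesting depth $\ell$ if $z$ is uniform, and $2\ell>k$ otherwise. Thus $K_k(G)=K_\ell(G)=\{t_x\mid f_B(x)=1\}$. The simulator answers $f(x)$ on $t_x$ and \emph{no} on all other trees. This is a disguise with $\eta=0$.

For $\lambda=4R^2$ the size is $O(\ell R^3)$, and Lemma~\ref{transfer} gives cost at least $2^{R-1}$. The last statement follows from Lemma~\ref{crypto}.
\end{proof}

Here the learner knows $\kappa$. The bound therefore also holds if the teacher gives a third answer for trees that are too deep, like the entry $-1$ in the tables of \cite{MI}.

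\subsection{Recursion depth}

For recursion depth, the limit $N\ell$ of Corollary~\ref{rec-up} is optimal up to a lower-order term.

\begin{theorem}\label{rec-low}
Let nesting be measured by recursion depth, and fix $\ell\geq1$. There is a constant $c$ such that the following holds for all large $N$ and all $k$ with
$$\ell\leq k\leq N\ell-c\sqrt N.$$
Consider the left-linear grammars $G$ with at most $N$ nonterminals and size $O(N)$ for which $K(G)$ is also generated by an invertible grammar of size $O(N)$. This family has cost $2^{\Omega(N^{1/18})}$. Under (P), for any choice of $k=k(N)$ in this range, it has no polynomial-time predictor.
\end{theorem}

The idea is to compare two conditions on a sequence of blocks. The first says that every block is accepted by $B$ or is non-uniform. It reveals only $f_B$, and a small nondeterministic automaton can check it. The second says that some block is accepted by $B$ or fails a secret parity test on its syndrome. A small deterministic automaton can check this one. On each input, the first condition implies the second except with exponentially small probability. We let the shallow derivations check both conditions and the deep derivations check only the second. The whole language is then easy for a deterministic automaton, while the teacher reveals only the first condition.

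\subsection{Invertible grammars without markers}

Ambiguity is not the only obstacle to extending Theorem~\ref{marked-up}.

\begin{theorem}\label{hidden-low}
For every $0<\varepsilon<1$ there is $c>0$ such that the following holds for all large $s$. If
$$1\leq\ell\leq\frac{c\log s}{\log\log s}\qquad\text{and}\qquad2\ell\leq k\leq s^{1-\varepsilon},$$
then the invertible left-linear categorised grammars of size at most $s$ have cost at least $s^{\varepsilon\ell/3}$. Under (P), for fixed $\ell$ and any choice of $k=k(s)$ in this range, they have no predictor with running time $O(s^d)$ for a constant $d<\varepsilon\ell/2$, even on examples of size $O(s)$.
\end{theorem}

In particular, the cost is not bounded by any polynomial in $s$ and $\ell$ together.

\section{Conclusions}

A bound on tree depth can be shared by the teacher and the data \cite{Ipate,MI}. With a bound on nesting, efficient learning in general requires a teacher who goes deeper than the data. If the constructions are marked, a factor of two is necessary and sufficient. If the limit counts the hidden nonterminals of an arbitrary grammar, the factor is asymptotically the number of nonterminals, for fixed $\ell$ and productions of bounded length.

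We leave three questions open. First, we do not know the threshold for recursion depth in invertible grammars. Theorem~\ref{rec-low} uses ambiguity, and Theorem~\ref{hidden-low} uses categories shared by several nonterminals. Second, we have no upper bound that matches Theorem~\ref{hidden-low}. Third, the cover found by $LS$ need not be invertible, and we do not know whether $k=2\ell$ suffices to learn a deterministic cover automaton.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{invariant}}

Every member of $S$ is a compound subtree of some $t\in D$ with $T(t)=1$. By \eqref{agree} we have $t\in K(A)$, so each compound subtree of $t$ has a state.

Consider the step of a sweep that makes a replacement at $vi$. A replacement at a node is made only while its parent is being processed. Since children come before parents, none has yet been made at a proper ancestor of $vi$. Thus $C$ arises from $t\in D$ by putting $\hole$ at $vi$ and members of $S$ at some other internal nodes, where none of these nodes is an ancestor of another. So $C[p]$ is a splice for every compound subtree $p$ of a member of $D$, including those that enter $S$ later. The same is true of the context $\hole$. This accounts for all queries, apart from the counterexamples themselves, which lie in $D$.

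Finally, let $p,p'\in S$ have the same state and let $C\in E$. Then $C[p]$ and $C[p']$ are splices, and either both or neither lie in $K(A)$. By \eqref{agree}, $T(C[p])=T(C[p'])$.\qed

\section{Proof of Lemma~\ref{positive}}

Call a production of $A$ \emph{seen} if it is used at the root of a member of $S$. Let $t$ be a counterexample with $T(t)=1$. Then $t\in K(A)$. Suppose that all productions in its derivation in $A$ have been seen.

By Lemma~\ref{invariant}, there is a well-defined map $\varphi$ that sends the state of each $p\in S$ to $[p]$. It sends every seen production to a production of $G(S,E)$. Applying $\varphi$ to the derivation of $t$ gives a derivation in $G(S,E)$ issued from $[p]$, where $p\in S$ has the same state as $t$. This state is a start symbol of $A$ and $p$ is a splice, so $T(p)=1$. Hence $G(S,E)$ generates $t$, which is a contradiction.

So the derivation of $t$ contains an unseen production, and this production is seen once the subtrees of $t$ are added to $S$. This can happen at most $r$ times.\qed

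\section{Proof of Lemma~\ref{negative}}

Let $t$ be a counterexample with $T(t)=0$, so that $G(S,E)$ generates $t$. In the chosen derivation, each internal node $v$ has the nonterminal $[p_v]$, and has the same pattern as the root of $p_v$. If $vi$ is internal, its nonterminal is both $[p_{vi}]$ and $[p_v|_i]$. Therefore $p_{vi}\sim p_v|_i$.

Imagine that the sweep runs to its end. We claim that $u|_v=p_v$ once $v$ has been processed. The terminal children of $v$ agree with those of $p_v$, because the patterns agree. Each compound child has just been replaced by the corresponding child of $p_v$. This proves the claim. It follows that the step at $vi$ changes $C[p_{vi}]$ into $C[p_v|_i]$, and that the last tree is the witness chosen at the root. The class of this witness is a start symbol, so $T$ has value $1$ on it.

Since $T(t)=0$, there is a first step at which the value becomes $1$. At this step $T(C[p_{vi}])=0$ and $T(C[p_v|_i])=1$, so adding $C$ to $E$ splits a class.

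The number of classes never decreases. It is at least one before the first negative counterexample, and it is always at most $n$ by Lemma~\ref{invariant}.\qed

\section{Proof of Lemma~\ref{transfer}}

Put $\delta=\eta+J2^{-R}$, and let $X$ be an integer with $X<2^{\lambda/(4RJ)}$ and $X\delta<2/3$. Write $x=(y,y')$ with $y,y'\in\{0,1\}^{\lambda/2}$. Let $\eq(x)=1$ if $y=y'$, and $\eq(x)=0$ otherwise.

\emph{A random program for equality.} For each pass, choose an independent uniform vector $\rho\in\mathbb F_2^{\lambda/2}$. In that pass, $B$ computes the parity $\rho\cdot(y\oplus y')$ of the $\lambda$ bits that it reads. It accepts if all $R$ parities are zero. Three states per layer suffice, and for every $x$,
$$\Pr[f_B(x)\neq\eq(x)]\leq2^{-R}.$$

\emph{Small grammars do not compute equality.} Let $G'$ have at most $X$ nonterminals, and suppose that it generates $t_{(y,y)}$ for all $y$. The word $e(x^{RJ})$ is a product of $2RJ$ nonempty factors, which depend alternately on $y$ alone and on $y'$ alone. The end of each factor corresponds to an internal node of the comb. For each $y$, fix a derivation of $t_{(y,y)}$ and record its nonterminals at these $2RJ$ nodes. There are at most $X^{2RJ}<2^{\lambda/2}$ records, so two words $y\neq y'$ have the same record. Taking the pieces between these nodes alternately from the two derivations gives a derivation of $t_{(y,y')}$.

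Hence, for every $G'$ with at most $X$ nonterminals, we can fix an input $x(G')$ such that membership of $t_{x(G')}$ in $K(G')$ disagrees with $\eq(x(G'))$.

\emph{The adversary.} Run a learner with the following \emph{ideal} answers. A membership query $t$ receives $\Sim^{\eq}(t)$. A proposed grammar $G'$, including the output, receives the counterexample $t_{x(G')}$. Stop the run if the learner is about to exceed $X$ queries or $X$ nonterminals. Independently of this run, choose $B$ as above, and then choose $G$ from the disguise.

Fix the learner's coins. For a membership query $t$, the function $f_B$ agrees with $\eq$ on all calls made by $\Sim^{\eq}(t)$, except with probability $J2^{-R}$. By (D2), the ideal answer is thus correct for $G$ except with probability $\delta$. For a proposed $G'$, we have $f_B(x(G'))=\eq(x(G'))$ except with probability $2^{-R}$. In that case $t_{x(G')}$ is a valid counterexample by (D1).

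So, with probability at least $1-X\delta>1/3$, all ideal answers are valid for $G$. By averaging, there is a fixed $G$ in the family for which this holds with probability greater than $1/3$ over the learner's coins. Let its teacher return $t_{x(G')}$ whenever this is a valid counterexample. If all ideal answers are valid, the real run coincides with the ideal one, and the learner does not produce an $\ell$-cover within the bounds. Hence the cost exceeds $X$.\qed

\section{Proof of Lemma~\ref{crypto}}

By Barrington's theorem \cite{Bar}, every function with a polynomial-size formula has a branching program of width five and polynomial length, in which each step reads one variable. Executing one step in each pass gives a program in our sense. Thus there is a polynomial $R(\lambda)\geq2$ such that every function in the family of (P) equals $f_B$ for a program $B$ with $R(\lambda)$ passes.

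Given a predictor and an oracle $f$, proceed as follows. Supply examples $(t_x,f(x))$ with $x$ uniform, and answer membership queries by $\Sim^f$. Then present $t_x$ for a fresh uniform $x$, and accept if the prediction equals $f(x)$. This test has polynomial size.

Suppose that $f=f_B$, and choose $G$ from the disguise. By (D1), the examples come from a permitted distribution for $G$ and are labelled correctly. Given $B$, the simulated run is independent of $G$. By (D2), it differs from a real run with probability at most $\eta Q\leq1/10$. So the test accepts with probability at least $2/3-1/10$.

Suppose instead that $f$ is a random function. With probability $1-o(1)$ the final $x$ has not been queried before, so the test accepts with probability $1/2+o(1)$. This contradicts (P).\qed

\section{Proof of Theorem~\ref{rec-low}}

\emph{Two languages.} Choose independent uniform vectors $h_1,\ldots,h_J\in\mathbb F_2^{M-\lambda}$. Divide $z\in\{0,1\}^{MJ}$ into blocks $z^{(1)},\ldots,z^{(J)}$. Call block $j$
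\begin{itemize}
\item \emph{good} if $B(z^{(j)})=1$ or $\partial z^{(j)}\neq0$;
\item \emph{certified} if $B(z^{(j)})=1$ or $h_j\cdot\partial z^{(j)}=1$.
\end{itemize}
Let $L_1$ be the set of those $z$ in which some block is certified. Let $L_0$ be the set of those $z\in L_1$ in which every block is good.

The language $L_1$ has a complete layered deterministic automaton of constant width. It keeps the state of $B$, one parity, and a flag that records whether a certified block has been read. A layered nondeterministic automaton of size $O(M^2)$ checks that a block is good: it either runs $B$, or guesses a defect and checks its two literals. By concatenation and product, $L_0$ has an acyclic automaton of size $O(M^2J)$.

\emph{The grammar.} Let $P$ be the least multiple of $\ell$ that exceeds $k$, and let $g=\lceil\sqrt P\,\rceil$. Then $P\leq k+\ell$ and $g(g+1)>P$. The grammar $G$ is the union of three automata over $\{0,1,a\}$, which share only their initial state. They accept only words $za^i$ with $z\in\{0,1\}^{MJ}$ and $i\geq1$. Each reads $z$ without repeating a state, and enters a cycle of new states on the first $a$.
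\begin{enumerate}
\item $A_1$ checks that $z\in L_0$. It then uses a cycle of length $P/\ell$ to check that $P/\ell$ divides $i$.
\item $A_2$ checks that $z\in L_1$. It then reads $a^i$ in a single final state with a loop.
\item $A_3$ reads any $z$. It then chooses a cycle of length $g$ or $g+1$, and checks that $i\not\equiv P$ modulo that length.
\end{enumerate}
The purpose of $A_3$ is to ensure that the learner gains nothing by shortening the loop of $A_2$.

The grammar has at most $k/\ell+O(\sqrt k+M^2J)$ nonterminals and size $O(k+M^2J)$. Since $L_0\subseteq L_1$, and $g$ and $g+1$ are coprime, its language is
$$L_1a^+\ \cup\ \{0,1\}^{MJ}\{a^i\mid i\geq1,\ i\not\equiv P\bmod g(g+1)\}.$$
This language has a deterministic automaton of size $O(MJ+k)$. That automaton first decides whether $z\in L_1$. If so, it enters a loop, and otherwise it enters a cycle of length $g(g+1)$.

\emph{Condition (D1).} Let $e(z)=za^P$. If $f_B(x)=1$, all blocks of $x^{RJ}$ are good and certified. So $A_1$ accepts $e(x^{RJ})$, and enters each state of its cycle exactly $\ell$ times. Hence $t_x\in K_\ell(G)$. If $f_B(x)=0$, no block is certified, so $A_1$ and $A_2$ reject. The automaton $A_3$ rejects because $i=P$. Hence $t_x\notin K(G)$.

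\emph{Condition (D2).} The simulator answers \emph{no} unless the query has the form $\comb{za^i}$ with $z\in\{0,1\}^{MJ}$ and $i\geq1$. For such a query there are two cases.

If $i\leq k$, then $0<P-i<g(g+1)$. So $A_3$ accepts by a run of recursion depth at most $k$. The simulator answers \emph{yes}, which is correct.

If $i>k$, every accepting run of $A_2$ has recursion depth greater than $k$. Whether $A_3$ accepts within the limit depends only on $i$. Whether $A_1$ accepts within the limit depends only on $i$ and on whether $z\in L_0$. The simulator evaluates these two conditions, but replaces ``$z\in L_0$'' by ``every block is good''. It can do so with at most $J$ calls: a non-uniform block is good, and a uniform block $x^R$ is good exactly when $f_B(x)=1$.

The answer can be wrong only if every block is good and none is certified. Then, for every $j$, we have $B(z^{(j)})=0$, hence $\partial z^{(j)}\neq0$, and yet $h_j\cdot\partial z^{(j)}=0$. For fixed $z$ and $B$ this has probability at most $2^{-J}$. So we have a disguise with $\eta=2^{-J}$.

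\emph{Parameters.} Suppose that $M^2J\leq16\sqrt N$ and $k\leq N\ell-c\sqrt N$. For a sufficiently large constant $c$, depending on $\ell$, the grammar has at most $N$ nonterminals. Both the grammar and its deterministic automaton have size $O(N)$.

Take $R=J=\lfloor N^{1/18}\rfloor$ and $\lambda=4R^3$. Then $M^2J=16R^9\leq16\sqrt N$. By Lemma~\ref{transfer}, the cost is at least
$$\min\left\{2^R,\ \frac{2^{R+1}}{3(R+1)}\right\}=2^{\Omega(N^{1/18})}.$$

Under (P), take $R=R(\lambda)$ from Lemma~\ref{crypto}, $J=\lambda$ and $N=(M^2J)^2$. All sizes are polynomial in $\lambda$, and $\eta=2^{-\lambda}$. So Lemma~\ref{crypto} excludes a polynomial-time predictor.\qed

\section{Proof of Theorem~\ref{hidden-low}}

\emph{The grammar.} Take $J=\ell$ and an integer $b\geq1$. Choose independent uniform matrices $H_1,\ldots,H_J\in\mathbb F_2^{b\times(M-\lambda)}$. For a sequence $z$ of $J$ blocks, put
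$$I(z)=\{j\mid B(z^{(j)})=1\text{ and }H_j\,\partial z^{(j)}=0\}.$$
Let $\Gamma$ be the set of nonempty partial maps $\gamma$ from $\{1,\ldots,J\}$ to defects, so that $|\Gamma|\leq(2M)^J$. The members of $\Gamma$ serve both as letters and as categories.

The encoding $e(z)$ is defined as follows. After each bit of block $j$, write in a fixed order all those $\gamma$ for which $\gamma(j)$ is defined and has a literal made true by this bit. At the end of the word, write $k|\Gamma|$ copies of a letter $\#$. We regard these as one group of $k$ letters for each $\gamma$.

The automaton $G$ accepts $e(z)$ if $I(z)\neq\emptyset$, and accepts nothing else. It is deterministic and acyclic. It remembers its position in the encoding, the last bit, the state of $B$, the $b$ parities for the current block, and the part of $I(z)$ found so far. Its size is
\begin{equation}\label{size}
O\bigl(2^{b+J}(MJ+k)(2M)^J\bigr).
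\end{equation}

Every transition that reads a letter $\gamma$ has category $\gamma$. While reading the letters $\#$, the automaton knows $I=I(z)$. If $I\neq\{1,\ldots,J\}$, then for each $\gamma$ with domain $I$ the first $k+1-2|I|$ transitions in the group of $\gamma$ have category $\gamma$. This number lies between $1$ and $k$. No other transition has a category.

\emph{Nesting depth.} The letter $\gamma$ occurs once for each true literal of each defect $\gamma(j)$. So it occurs at most $2|\mathrm{dom}\,\gamma|\leq2\ell\leq k$ times. It occurs exactly $2|\mathrm{dom}\,\gamma|$ times if and only if $\gamma(j)$ is present in block $j$ for all $j\in\mathrm{dom}\,\gamma$. Consequently, an accepted word $e(z)$ has nesting depth greater than $k$ if and only if
$$I(z)\neq\{1,\ldots,J\}\quad\text{and every block with index in $I(z)$ is non-uniform.}$$

\emph{Condition (D1).} If $f_B(x)=1$, then $I(x^{RJ})=\{1,\ldots,J\}$. Each category $\gamma$ then occurs exactly $|\mathrm{dom}\,\gamma|\leq\ell$ times, so $t_x\in K_\ell(G)$. If $f_B(x)=0$, then $I(x^{RJ})=\emptyset$ and $t_x\notin K(G)$.

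\emph{Condition (D2).} The simulator answers \emph{yes} exactly when the query is $\comb{e(z)}$ and some block of $z$ equals $x^R$ with $f_B(x)=1$. Such a block is uniform and its index lies in $I(z)$, so this answer is correct.

If $z$ has no such block, all blocks with index in $I(z)$ are non-uniform. The teacher then says \emph{yes} only if $I(z)=\{1,\ldots,J\}$. This requires $\partial z^{(j)}\neq0$ and $H_j\,\partial z^{(j)}=0$ for every $j$, which has probability at most $2^{-bJ}$. So we have a disguise with $\eta=2^{-b\ell}$.

\emph{Parameters.} Logarithms are to base two. Put $b=\lfloor(\varepsilon/2)\log s\rfloor$. Since $k\leq s^{1-\varepsilon}$, the size \eqref{size} is
$$O\bigl(s^{1-\varepsilon/2}\,M\ell\,(4M)^\ell\bigr).$$

Take $R=b\ell$ and $\lambda=4R^2\ell$, so that $M=4R^3\ell\leq4\log^7s$. With $c=\varepsilon/24$ and $s$ large, we have $(4M)^\ell\leq s^{\varepsilon/3}$, and the size is at most $s$. By Lemma~\ref{transfer}, the cost is at least
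$$\frac{2\cdot2^{b\ell}}{3(\ell+1)}\ \geq\ 2^{(b-2)\ell}\ \geq\ s^{\varepsilon\ell/3}.$$

Under (P), fix $\ell$ and take $R=R(\lambda)$ from Lemma~\ref{crypto}. Let $s$ be a sufficiently large fixed power of $\lambda$, so that the size is again at most $s$. The examples have size $O(s)$. A predictor with running time $O(s^d)$, where $d<\varepsilon\ell/2$, would have $\eta Q=O(s^{d-\varepsilon\ell/2})=o(1)$. This contradicts Lemma~\ref{crypto}.\qed

\end{document}
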